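\documentclass[12pt,a4paper,reqno]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assp}[thm]{Assumption}
\newtheorem{example}[thm]{Example}

\newcommand{\dist}{{\mathsf{d}}}
\newcommand{\XX}{{\mathsf{X}}}
\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EVI}{\mathrm{EVI}}
\newcommand{\CC}{{\mathrm{C}}}
\newcommand{\AC}{{\mathrm{AC}}}
\newcommand{\CAT}{{\mathrm{CAT}}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[A short proof of the stability of action functionals]{A short proof of the stability of action functionals\\ depending on convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the $\Gamma$--convergence theorems of Ambrosio and Brena for action functionals built on slopes of $\lambda$--convex functions. The proof uses no convergence theorem for resolvents or for gradient flows.
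\end{abstract}
\maketitle

\section*{Introduction}
This note contains a short proof of the two main theorems of Ambrosio and Brena \cite{AB}. Given a metric space $(\XX,\dist)$, a function $f$ on $\XX$ and two points $x_0,x_1$, consider on $\CC([0,1],\XX)$ the action
\begin{equation}\label{action}
\Theta^f_{x_0,x_1}(\gamma)\defeq
\begin{cases}
\displaystyle\int_0^1 \abs{\dot\gamma}^2+\abs{\partial f}^2(\gamma)\dd t\quad&\text{if $\gamma\in\AC([0,1],\XX)$ joins $x_0$ to $x_1$};\\
+\infty&\text{otherwise}.
\end{cases}
\end{equation}
The theorems say that $\Theta^{f^h}_{x_0^h,x_1^h}$ $\Gamma$--converge to $\Theta^f_{x_0,x_1}$ if the uniformly $\lambda$--convex functions $f^h$ converge variationally to $f$, and $x_i^h\to x_i$ with $\abs{\partial f^h}(x_i^h)$ bounded.

For Mosco convergence in Hilbert spaces this is due to Ambrosio, Baradat and Brenier \cite{ABB}. It was extended to Hadamard spaces in \cite[Theorem 12]{AB} and to proper geodesic spaces in \cite[Theorem 17]{AB}. These two results are Theorem \ref{main} and Theorem \ref{main1} below, with unchanged hypotheses.

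The difficulty is to find a recovery sequence for a given curve $\gamma$. In Hadamard spaces, the proof in \cite{AB} first establishes the strong convergence of the resolvents, $J^{f^h}_\tau x\to J^f_\tau x$ (see \cite{KS,Bac15} for the convex case). This takes a lower bound on $f^h$ uniform in $h$, the identification of a weak limit, and a passage from weak to strong convergence. The curve $J^{f^h}_\tau\gamma$ is then joined to the endpoints by four more arcs, controlled through the Lipschitz estimate and the resolvent identity of \cite{May}, and the result is compared with $\gamma$ by way of $J^f_\tau\gamma$. In proper spaces the convergence of resolvents is replaced by the stability theorem for gradient flows of \cite{DS}.

In Section \ref{sect1} we keep from \cite{ABB,AB} the idea of applying $J_\tau^{f^h}$ to $\gamma$, and replace the tools just listed by two observations. The first is that it does not matter where $J^{f^h}_\tau x$ goes, but only how far it is from $x$. To bound this distance we stop the geodesic running towards the resolvent at a fixed length (Proposition \ref{displacement}). The points so obtained are bounded by construction, and any weak limit of them will do. Thus no uniform lower bound, no identification of the limit and no strong convergence are needed, and the resolvent of $f$ plays no role in the recovery sequence. The second observation is that one inequality, \eqref{A}, controls $J_\tau x$ jointly in $x$ and $\tau$, down to $\tau=0$. It makes the resolvent identity unnecessary, and the endpoints are reached simply by letting the parameter decrease to $0$.

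In Section \ref{sect2} we check that gradient flows satisfy the same three inequalities as resolvents, with the same constants. The same proof then gives the second theorem, without any stability result for flows. Section \ref{sect3} illustrates the one compactness property that we use.

Several ingredients have antecedents. A regularization parameter vanishing at the endpoints is used by Monsaingeon, Tamanini and Vorotnikov \cite{MTV} for the gradient flow of a fixed function. Inequality \eqref{A} merges estimates of the kind found in \cite{May,AGS,AB}, and comes from the usual device of adding two variational inequalities; see \cite{CK} for related two-parameter inequalities. Proposition \ref{displacement} also follows from the convergence of resolvents, so our contribution there is the direct proof. It is a form of the $\Gamma$--$\limsup$ inequality for slopes, which Muratori and Savar\'e \cite{MS2} show to govern the stability of gradient flows. The $\Gamma$--$\liminf$ inequality is proved as in \cite{ABB}.

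\section{Preliminaries}
Let $(\XX,\dist)$ be a metric space and $f:\XX\to\RR\cup\{+\infty\}$. We write $D(f)\defeq\{f<+\infty\}$ and call $f$ proper if $D(f)\neq\emptyset$. The slope appearing in \eqref{action} is
$$
\abs{\partial f}(x)\defeq\limsup_{y\to x}\frac{(f(x)-f(y))^+}{\dist(x,y)},
$$
understood as $0$ at isolated points belonging to $D(f)$ and as $+\infty$ outside $D(f)$. Functions $f^h$ $\Gamma$--converge to $f$ if $f(x)\le\liminf_h f^h(x^h)$ whenever $x^h\to x$, and every $x$ has a recovery sequence, that is, $x^h\to x$ with $f^h(x^h)\to f(x)$.

The convexity hypotheses of both theorems become weaker as $\lambda$ decreases. In all the propositions and proofs we may and do therefore assume $\lambda<0$. We set $\bar\tau\defeq 1/(2\abs\lambda)$, so that $1+\lambda\tau\ge 1/2$ for $\tau\le\bar\tau$. For $x\in D(f)$ and $y\in\XX$ let
$$
\Delta_f(x,y)\defeq f(y)-f(x)-\frac\lambda2\dist(x,y)^2.
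$$
It is convenient to express convexity in the following way.

\begin{assp}\label{ass1}
For all $x,u\in D(f)$ and $t\in(0,1)$ there is $y_t\in\XX$ such that
$$
\dist(x,y_t)\le t\,\dist(x,u)\qquad\text{and}\qquad\Delta_f(x,y_t)\le t\,\Delta_f(x,u).
$$
\end{assp}

It yields the familiar global description of the slope (cf.\ \cite[Theorem 2.4.9]{AGS}).

\begin{prop}
If $f$ satisfies Assumption \ref{ass1}, $x\in D(f)$ and $S\in[0,+\infty)$, then
\begin{equation}\label{slope}
\abs{\partial f}(x)\le S\quad\Longleftrightarrow\quad\Delta_f(x,u)\ge -S\,\dist(x,u)\ \text{ for every }u\in\XX.
\end{equation}
\end{prop}
\begin{proof}
The implication $\Leftarrow$ follows from the definition. Conversely, if $\Delta_f(x,u)<-S'\dist(x,u)$ for some $u$ and some $S'>S$, then $f(y_t)-f(x)\le\Delta_f(x,y_t)<-S'\dist(x,y_t)$. Hence $y_t\ne x$, and $t\searrow0$ gives $\abs{\partial f}(x)\ge S'$.
\end{proof}

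\section{CAT$(0)$ setting}\label{sect1}
A function $f$ on a geodesic space is $\mu$--convex if
$$
f(c_t)\le(1-t)f(c_0)+tf(c_1)-\frac\mu2t(1-t)\dist(c_0,c_1)^2
$$
along all constant speed geodesics $c:[0,1]\to\XX$. A $\lambda$--convex function satisfies Assumption \ref{ass1}, with $y_t=c_t$ for a geodesic $c$ from $x$ to $u$.

In this section $\XX$ is an Hadamard space, namely a complete geodesic space in which every function $\dist(x,\cdot\,)^2$ is $2$--convex. A bounded sequence converges weakly to $x$ if, for each of its subsequences $\{x^{k}\}_k$, the point $x$ minimizes $\limsup_k\dist(\,\cdot\,,x^{k})$. We use three textbook facts.
\begin{enumerate}[label=\roman*)]
\item A proper, lower semicontinuous, $\mu$--convex function with $\mu>0$ has a unique minimizer (\cite[Proposition 2.2.17]{Bac14}).
\item Bounded sequences have weakly convergent subsequences, and each $\dist(x,\cdot\,)$ is lower semicontinuous along weakly convergent sequences (\cite[Proposition 3.1.2 and Corollary 3.2.4]{Bac14}).
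\item Reshetnyak's quadrilateral inequality holds:
\begin{equation}\label{quad}
\dist(x,v)^2+\dist(y,u)^2\le\dist(x,u)^2+\dist(y,v)^2+2\,\dist(x,y)\,\dist(u,v).
\end{equation}
(Let $c$ be the geodesic from $x$ to $v$, apply $2$--convexity to both terms on the right of $\dist(y,u)^2\le\frac1t\dist(y,c_t)^2+\frac1{1-t}\dist(u,c_t)^2$, and optimize in $t$.)
\end{enumerate}

Mosco convergence of $f^h$ to $f$ means $\Gamma$--convergence in which the $\liminf$ inequality holds also along weakly convergent sequences. That inequality passes to subsequences, as one sees by putting the limit point at the missing indices. Hence ii) gives the following property, which is all we need from weak convergence:
\begin{equation}\label{K}\tag{K}
\begin{minipage}{0.84\textwidth}
for every bounded sequence $\{y^h\}$, defined for infinitely many $h$, there are $y\in\XX$ and a subsequence along which $f(y)\le\liminf_h f^h(y^h)$ and $\dist(x,y)\le\liminf_h\dist(x,y^h)$ for all $x\in\XX$.
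\end{minipage}
\end{equation}

Let $f$ be proper, $\lambda$--convex and lower semicontinuous. For $\tau\in(0,\bar\tau]$, the resolvent $J^f_\tau x$ is the minimizer of the $(\lambda+\tau^{-1})$--convex function $f+\dist(x,\cdot\,)^2/(2\tau)$. We also set $J_0^fx\defeq x$.

\begin{prop}\label{three}
Write $J_\tau=J^f_\tau$. For $\tau\in(0,\bar\tau]$, $\nu\in[0,\tau]$ and $x,y\in\XX$,
\begin{align}
(1+\lambda\tau)\,\dist(J_\nu x,J_\tau y)&\le\dist(x,y)+(\tau-\nu)\abs{\partial f}(J_\nu x),\label{A}\\
(1+\lambda\tau)\,\abs{\partial f}(J_\tau x)&\le\dist(x,J_\tau x)/\tau,\label{B}\\
(1+\lambda\tau)\,\dist(x,J_\tau x)^2&\le-\tau\,\Delta_f(x,J_\tau x)\qquad\text{if }x\in D(f).\label{C}
\end{align}
\end{prop}
\begin{proof}
If $u$ minimizes a $\mu$--convex function $F$, then $F(z)\ge F(u)+\frac\mu2\dist(u,z)^2$: use $F(u)\le F(c_t)$ on the geodesic from $u$ to $z$ and let $t\searrow0$. For $u=J_\tau x$ this reads
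\begin{equation}\label{V}
\dist(x,u)^2+\dist(u,z)^2-\dist(x,z)^2\le2\tau\,\Delta_f(u,z)\qquad\text{for every }z\in\XX.
\end{equation}
By the triangle inequality the left-hand side is at least $-2\,\dist(x,u)\,\dist(u,z)$. So $\abs{\partial f}(u)\le\dist(x,u)/\tau$, which implies \eqref{B}. The choice $z=x$ gives \eqref{C}, because $\Delta_f(u,x)=-\Delta_f(x,u)-\lambda\dist(x,u)^2$.

For \eqref{A}, put $u\defeq J_\nu x$ and $v\defeq J_\tau y$; we can assume $\abs{\partial f}(u)<+\infty$. Write \eqref{V} for $J_\nu x$ with $z=v$ (it is trivial if $\nu=0$) and for $J_\tau y$ with $z=u$. Adding the two and using \eqref{quad},
$$
\dist(u,v)^2-\dist(x,y)\,\dist(u,v)\le\nu\Delta_f(u,v)+\tau\Delta_f(v,u)=-(\tau-\nu)\Delta_f(u,v)-\lambda\tau\,\dist(u,v)^2.
$$
Since $-\Delta_f(u,v)\le\abs{\partial f}(u)\,\dist(u,v)$ by \eqref{slope}, we obtain \eqref{A}.
\end{proof}

In particular, $J_\tau$ is Lipschitz with constant $(1+\lambda\tau)^{-1}\le2$. From now on $J^h_\tau\defeq J_\tau^{f^h}$.

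\begin{prop}\label{displacement}
Suppose that $f^h$ Mosco converge to $f$, all these functions being proper, $\lambda$--convex and lower semicontinuous. For $x\in\XX$ and $\tau\in(0,\bar\tau]$,
$$
\limsup_h\dist(x,J^h_\tau x)\le\frac{\tau}{1+\lambda\tau}\,\abs{\partial f}(x).
$$
\end{prop}
\begin{proof}
We can assume $\abs{\partial f}(x)<+\infty$. Let $0<r<\limsup_h\dist(x,J^h_\tau x)$ and take a recovery sequence $x^h\to x$. The maps $J_\tau^h$ are $2$--Lipschitz, so for infinitely many $h$ we have $x^h\in D(f^h)$ and $\ell_h\defeq\dist(x^h,J^h_\tau x^h)>r$. Assumption \ref{ass1} with $t=r/\ell_h$, followed by \eqref{C}, gives points $y^h$ with
$$
\dist(x^h,y^h)\le r\qquad\text{and}\qquad\Delta_{f^h}(x^h,y^h)\le\frac r{\ell_h}\,\Delta_{f^h}(x^h,J_\tau^hx^h)\le-\frac{1+\lambda\tau}\tau\,r^2.
$$
Let $y$ be given by \eqref{K}. As $f^h(x^h)\to f(x)$ and $\lambda<0$, both bounds pass to the limit. Together with \eqref{slope}, they yield
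$$
\frac{1+\lambda\tau}\tau\,r^2\le-\Delta_f(x,y)\le\abs{\partial f}(x)\,\dist(x,y)\le\abs{\partial f}(x)\,r.
$$
The claim follows on dividing by $r$, which was arbitrary.
\end{proof}

\begin{thm}\label{main}
On an Hadamard space $(\XX,\dist)$, let $f^h,f:\XX\to\RR\cup\{+\infty\}$ be proper, lower semicontinuous and $\lambda$--convex for a common $\lambda\in\RR$. Suppose that $f^h$ Mosco converge to $f$ and that
\begin{equation}\label{ends}
x_i^h\to x_i\qquad\text{and}\qquad\limsup_h\abs{\partial f^h}(x_i^h)<+\infty\qquad\text{for }i=0,1.
\end{equation}
Then $\Theta^f_{x_0,x_1}$ is the $\Gamma$--limit of $\Theta^{f^h}_{x_0^h,x_1^h}$ in $\CC([0,1],\XX)$.
\end{thm}
\begin{proof}
Call these functionals $\Theta$ and $\Theta^h$.

\smallskip\noindent\textsc{Step 1: $\Gamma$--$\liminf$ inequality}.
Suppose that $x^h\to x$ and that $\abs{\partial f^h}(x^h)\le S<+\infty$ along a subsequence. Given $y\in D(f)$, apply \eqref{slope} to $f^h$ at $x^h$, with $u$ running through a recovery sequence for $y$. In the limit,
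$$
f(x)\le f(y)+S\,\dist(x,y)-\frac\lambda2\dist(x,y)^2.
$$
Hence $x\in D(f)$ and $\abs{\partial f}(x)\le S$. This proves $\abs{\partial f}(x)\le\liminf_h\abs{\partial f^h}(x^h)$. (For a constant sequence of functions, it shows that our slopes are lower semicontinuous, hence Borel.)

Now let $\gamma^h\to\gamma$ uniformly. The endpoint conditions pass to the limit, and Fatou's lemma handles the slope term. The kinetic energy is lower semicontinuous, being the supremum over partitions of $\sum_j\dist(\gamma(t_j),\gamma(t_{j+1}))^2/(t_{j+1}-t_j)$. So $\Theta(\gamma)\le\liminf_h\Theta^h(\gamma^h)$.

\smallskip\noindent\textsc{Step 2: $\Gamma$--$\limsup$ inequality}.
Let $\Theta(\gamma)<+\infty$. Only large $h$ matter, so we can assume $\abs{\partial f^h}(x_i^h)\le S$ for all $h$ and $i$. By the triangle inequality and \eqref{A} with $\nu=0$ and $x=x_i^h$,
\begin{equation}\label{rough}
\dist(y,J^h_\tau y)\le3\,\dist(y,x_i^h)+2\tau S\qquad\text{for }y\in\XX,\ \tau\in(0,\bar\tau].
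\end{equation}
For fixed $\tau$, the continuous functions $g^h_\tau(t)\defeq\dist(\gamma(t),J^h_\tau\gamma(t))/\tau$ are therefore uniformly bounded. The reverse Fatou lemma and Proposition \ref{displacement} give
$$
\limsup_h\int_0^1(g^h_\tau)^2\dd t\le\frac1{(1+\lambda\tau)^2}\int_0^1\abs{\partial f}^2(\gamma)\dd t.
$$
Consequently, if $\tau_h\in(0,\bar\tau]$ tends to $0$ slowly enough and $g^h\defeq g^h_{\tau_h}$, then
\begin{equation}\label{choice}
\limsup_h\int_0^1(g^h)^2\dd t\le\int_0^1\abs{\partial f}^2(\gamma)\dd t
\end{equation}
and $\dist(x_i^h,x_i)\le\tau_h$ for $i=0,1$ and all large $h$.

Extend $\gamma$ to a curve $\sigma^h:[-\tau_h,1+\tau_h]\to\XX$ from $x_0^h$ to $x_1^h$ by two constant speed geodesics, whose speed is then at most $1$. Define
$$
\eta^h(t)\defeq J^h_{\theta_h(t)}\sigma^h(t),\qquad\text{where}\quad\theta_h(t)\defeq\tau_h+\min\{t,0,1-t\}.
$$
Since $\theta_h$ vanishes at both ends of the interval, $\eta^h$ also goes from $x_0^h$ to $x_1^h$.

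On $[0,1]$ we have $\eta^h=J^h_{\tau_h}\gamma$, so by \eqref{A} and \eqref{B} this curve is absolutely continuous, with
$$
\abs{\dot\eta^h}\le\frac{\abs{\dot\gamma}}{1+\lambda\tau_h}\qquad\text{and}\qquad\abs{\partial f^h}(\eta^h)\le\frac{g^h}{1+\lambda\tau_h}.
$$
On $[-\tau_h,0]$ we have $\dist(\sigma^h(t),x_0^h)\le\theta_h(t)$. Thus \eqref{B} and \eqref{rough} give $\abs{\partial f^h}(\eta^h)\le M\defeq6+4S$, a bound which holds at $t=-\tau_h$ by assumption. Then \eqref{A} shows that $\eta^h$ is $2(1+M)$--Lipschitz on $[-\tau_h,0]$. The same is true on $[1,1+\tau_h]$, so these two intervals contribute $O(\tau_h)$ to the action. By \eqref{choice},
\begin{equation}\label{final}
\limsup_h\int_{-\tau_h}^{1+\tau_h}\abs{\dot\eta^h}^2+\abs{\partial f^h}^2(\eta^h)\dd t\le\Theta(\gamma).
\end{equation}
Set $\gamma^h(t)\defeq\eta^h((1+2\tau_h)t-\tau_h)$ for $t\in[0,1]$. This change of time multiplies the action by at most $1+2\tau_h$, whence $\limsup_h\Theta^h(\gamma^h)\le\Theta(\gamma)$.

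It remains to see that $\gamma^h\to\gamma$. By \eqref{final}, the curves $\eta^h$ and $\gamma$ are $\frac12$--H\"older with a common constant, so $\dist(\gamma^h,\eta^h)=O(\sqrt{\tau_h})$ uniformly on $[0,1]$. For the same reason the functions $\dist(\eta^h,\gamma)=\tau_hg^h$ are equicontinuous on $[0,1]$. They tend to $0$ in $L^2$ by \eqref{choice}, and therefore uniformly.
\end{proof}

\section{Gradient Flows Case}\label{sect2}
Without a curvature bound, convexity is required in the following form.

\begin{assp}[{\cite[Assumption 4.0.1]{AGS}}]\label{ass2}
Given $w,x,u\in D(f)$, there is a curve $c:[0,1]\to\XX$ from $x$ to $u$ along which, for all $\tau>0$ with $\mu\defeq\lambda+\tau^{-1}>0$, the function $f+\dist(w,\cdot\,)^2/(2\tau)$ satisfies the $\mu$--convexity inequality.
\end{assp}

This implies Assumption \ref{ass1}. Indeed, for $w=x$ the inequality can be written as
$$
\Delta_f(x,c_t)+\frac\mu2\dist(x,c_t)^2\le t\,\Delta_f(x,u)+\frac\mu2t^2\dist(x,u)^2\qquad\text{for every }\mu>0,
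$$
and it suffices to let $\mu\to+\infty$ and $\mu\searrow0$.

Let $\XX$ be complete, and let $f$ be lower semicontinuous, have dense domain and satisfy Assumption \ref{ass2}. By semicontinuity, $f$ is bounded below on a small ball around any point of $D(f)$. So, by \cite[Theorem 4.0.4]{AGS}, each $x\in\XX$ is the starting point of an $\EVI_\lambda$ gradient flow $u_t=G^f_tx$. This is a curve, continuous on $[0,+\infty)$ and locally Lipschitz on $(0,+\infty)$, such that for each $v\in D(f)$
\begin{equation}\label{evi}
\frac{\mathrm d}{\mathrm dt}\Big(\frac{e^{\lambda t}}2\dist(u_t,v)^2\Big)\le e^{\lambda t}\big(f(v)-f(u_t)\big)\qquad\text{for a.e.\ }t>0.
\end{equation}
We use the following basic properties of such a flow (\cite[Theorem 3.5]{MS1}):
\begin{enumerate}[label=\alph*)]
\item $G_t^f$ is $e^{-\lambda t}$--Lipschitz;
\item $f(u_t)$ and $e^{\lambda t}\abs{\partial f}(u_t)$ are nonincreasing on $[0,+\infty)$ and finite for $t>0$;
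\item $f(u_t)$ is locally Lipschitz on $(0,+\infty)$, and $-\frac{\mathrm d}{\mathrm dt}f(u_t)=\abs{\dot u_t}^2=\abs{\partial f}^2(u_t)$ a.e.
\end{enumerate}

\begin{prop}\label{threeflow}
In this setting, \eqref{A}, \eqref{B} and \eqref{C} hold with $G^f$ in place of $J$.
\end{prop}
\begin{proof}
Recall that $1+\lambda\tau\le e^{\lambda\tau}$. By b) and c), $\dist(u_\nu,u_\tau)\le e^{-\lambda\tau}(\tau-\nu)\abs{\partial f}(u_\nu)$. Together with a), this gives \eqref{A}.

For $0<t<\tau$, b) and c) also give
$$
e^{\lambda t}\big(f(u_t)-f(u_\tau)\big)=e^{\lambda t}\int_t^\tau\abs{\partial f}^2(u_s)\dd s\ge e^{2\lambda\tau}(\tau-t)\abs{\partial f}^2(u_\tau).
$$
Integrating \eqref{evi} over $(0,\tau)$ with $v=u_\tau$, we find $e^{2\lambda\tau}\tau^2\abs{\partial f}^2(u_\tau)\le\dist(x,u_\tau)^2$, and \eqref{B} follows.

Finally, $\dist(x,u_\tau)^2\le\tau\int_0^\tau\abs{\dot u_t}^2\dd t\le\tau(f(x)-f(u_\tau))$, which implies \eqref{C} because $\lambda<0$.
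\end{proof}

\begin{thm}\label{main1}
On a proper geodesic space $(\XX,\dist)$, let $f^h,f:\XX\to\RR\cup\{+\infty\}$ be proper, lower semicontinuous functions satisfying Assumption \ref{ass2} for a common $\lambda\in\RR$. Suppose that each $D(f^h)$ is dense, that $f^h$ $\Gamma$--converge to $f$ and that \eqref{ends} holds. Then $\Theta^f_{x_0,x_1}$ is the $\Gamma$--limit of $\Theta^{f^h}_{x_0^h,x_1^h}$ in $\CC([0,1],\XX)$.
\end{thm}
\begin{proof}
For proper, lower semicontinuous functions and endpoints as in \eqref{ends}, the proofs of Proposition \ref{displacement} and Theorem \ref{main} use only the following facts:
\begin{enumerate}[label=\roman*)]
\item $\XX$ is geodesic, and $f^h$ and $f$ satisfy Assumption \ref{ass1};
\item $f^h$ $\Gamma$--converge to $f$, and \eqref{K} holds;
\item $J_0^h$ is the identity, and the maps $J^h_\tau:\XX\to\XX$ satisfy \eqref{A}, \eqref{B} and \eqref{C} for $f^h$.
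\end{enumerate}
We have checked i) above. For ii), bounded sequences in a proper space have convergent subsequences, so \eqref{K} follows from $\Gamma$--convergence. For iii), take $J^h_\tau\defeq G^{f^h}_\tau$ and apply Proposition \ref{threeflow}.
\end{proof}

\section{Examples}\label{sect3}
Properness served only to ensure completeness and \eqref{K}. The first example takes advantage of this, and the second shows that \eqref{K} cannot be omitted.

\begin{example}
The Wasserstein space $(\mathcal P_2(\RR^n),W_2)$ is complete and geodesic, but not proper. Its bounded sequences have subsequences converging narrowly to elements of $\mathcal P_2(\RR^n)$, and $W_2$ is narrowly lower semicontinuous (\cite[Chapters 5 and 7]{AGS}). Therefore \eqref{K} holds if the $\Gamma$--$\liminf$ inequality for $f^h$ is assumed along all bounded, narrowly convergent sequences. Under this assumption Theorem \ref{main1} remains true in $\mathcal P_2(\RR^n)$, with the same proof.
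\end{example}

\begin{example}
Let $\{e_h\}_h$ be the standard basis of $\XX=\ell^2$, let $f^h(x)\defeq\langle e_h,x\rangle$, and keep the endpoints fixed. The functions $f^h$ are convex and $\Gamma$--converge to $0$, while $\abs{\partial f^h}\equiv1$. So \eqref{ends} holds, but $\Theta^{f^h}_{x_0,x_1}=\Theta^0_{x_0,x_1}+1$ for all $h$. Here \eqref{K} fails for $y^h=-e_h$.
\end{example}

\begin{thebibliography}{MTV23}

\bibitem[AB23]{AB}
L.~Ambrosio and C.~Brena.
\newblock Stability of a class of action functionals depending on convex functions.
\newblock {\em Discrete Contin. Dyn. Syst.}, 2023, doi:10.3934/dcds.2022055. Theorem numbers refer to the preprint arXiv:2106.10908.

\bibitem[ABB21]{ABB}
L.~Ambrosio, A.~Baradat, and Y.~Brenier.
\newblock $\Gamma$-convergence for a class of action functionals induced by gradients of convex functions.
\newblock {\em Rend. Lincei Mat. Appl.}, 32:97--108, 2021.

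\bibitem[AGS08]{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\newblock {\em Gradient flows in metric spaces and in the space of probability measures}.
\newblock Birkh\"auser, second edition, 2008.

\bibitem[Ba\v c14]{Bac14}
M.~Ba\v c\'ak.
\newblock {\em Convex analysis and optimization in Hadamard spaces}.
\newblock De Gruyter, 2014.

\bibitem[Ba\v c15]{Bac15}
M.~Ba\v c\'ak.
\newblock Convergence of nonlinear semigroups under nonpositive curvature.
\newblock {\em Trans. Amer. Math. Soc.}, 367, 2015. arXiv:1211.0414.

\bibitem[CK26]{CK}
P.~Chaipunya and F.~Kohsaka.
\newblock The proximal point method and its two variants for monotone vector fields in Hadamard spaces.
\newblock arXiv:2605.01354, 2026.

\bibitem[DS10]{DS}
S.~Daneri and G.~Savar\'e.
\newblock Lecture notes on gradient flows and optimal transport.
\newblock arXiv:1009.3737, 2010.

\bibitem[KS08]{KS}
K.~Kuwae and T.~Shioya.
\newblock Variational convergence over metric spaces.
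\newblock {\em Trans. Amer. Math. Soc.}, 360, 2008. arXiv:math/0505430.

\bibitem[May98]{May}
U.~F. Mayer.
\newblock Gradient flows on nonpositively curved metric spaces and harmonic maps.
\newblock {\em Comm. Anal. Geom.}, 6:199--253, 1998.

\bibitem[MS20]{MS1}
M.~Muratori and G.~Savar\'e.
\newblock Gradient flows and Evolution Variational Inequalities in metric spaces. I: structural properties.
\newblock {\em J. Funct. Anal.}, 278, 2020. arXiv:1810.03939.

\bibitem[MS26]{MS2}
M.~Muratori and G.~Savar\'e.
\newblock Gradient flows and Evolution Variational Inequalities in metric spaces. II: variational convergence.
\newblock arXiv:2612.15092, 2026.

\bibitem[MTV23]{MTV}
L.~Monsaingeon, L.~Tamanini, and D.~Vorotnikov.
\newblock The dynamical Schr\"odinger problem in abstract metric spaces.
\newblock {\em Adv. Math.}, 426, 2023. arXiv:2012.12005.

\end{thebibliography}
\end{document}
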